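# Exact limits of risk estimation for ridge interpolators under heavy correlations: a matrix integral view

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gaussian linear regression with $n$ features and $m\approx\alpha n$ samples, where the samples and the noise have two different unknown correlation matrices. The prediction risks of the minimum norm interpolator (GLS), least squares (LS), and ridge regression are known functions of these matrices. We determine exactly how much of this knowledge can be recovered from data, given the feature covariance.

Two spectral descriptions of the model can be told apart if and only if their limiting ridge paths differ. When the paths agree, we construct mixtures of models near the two descriptions whose data laws are within $O(1/n)$ in total variation. It follows that the risk is estimable whenever the limiting spectrum of the sample correlations has a singular part, while smooth spectra can leave an interval of indistinguishable values. We find the worst spectrum of condition number $\kappa$ and obtain the exact minimax error of risk estimation in closed form. We also show that the noise-to-signal ratio
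$$\frac{\big(1+(2\alpha-1)\sqrt\kappa\big)_+^2}{4\alpha(\kappa-1)}$$
is the sharp threshold for detecting that the responses depend on the features at all.

**Index Terms: Correlated samples; Ridge interpolators; Risk estimation; Minimax lower bounds.**

## 1 Introduction

Two kinds of results describe the generalization of linear estimators in high dimensions. Results of the first kind express the prediction risk through population parameters. For independent samples they appear in [2, 3]. Stojnic [1] extended them to a model with separate correlation matrices for the features, the samples, and the noise.

Results of the second kind replace the population parameters by observable quantities. With independent samples, generalized cross-validation (GCV) does so at no asymptotic cost [6, 7]. A corrected GCV does the same when the noise is correlated exactly as the samples are [4].

We ask how far the formulas of [1] can be improved in this direction. The answer is governed by one identity. Let $t$ be the suitably weighted Stieltjes transform of the spectrum of the sample correlations. A linear signal then has the same effect on the data as independent noise whose spectral measure has Stieltjes transform proportional to $t-t^2$. We prove that no statistic can detect this exchange and that it is the only ambiguity. Finding the best possible accuracy then becomes an extremal problem for $t$, which we solve.

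## 2 Mathematical model and definitions

The model of [1] is
$$y=X\bar\beta+e,\qquad X=\overline{\overline A}ZA,\qquad e=\sigma\overline A\mathbf v, \tag{1}$$
where $Z\in\mathbb R^{m\times n}$ and $\mathbf v\in\mathbb R^m$ have independent standard normal entries. The prediction risk of an estimator $\hat\beta$ is $R(\hat\beta)=\|A(\hat\beta-\bar\beta)\|^2$.

The matrices $K=\overline{\overline A}\,\overline{\overline A}^T$ and $C=\sigma^2\overline A\,\overline A^T$ are unknown. The matrix $A$ is known, and is arbitrary apart from uniform bounds on $\|A\|$ and $\|A^{-1}\|$. Our lower bounds therefore also apply when $A$ is unknown. Put
$$G=XA^{-1},\qquad S=GG^T/n,\qquad \theta=A\bar\beta,\qquad s=\|\theta\|^2 .$$
Then $y=G\theta+e$, and the columns of $G$ are independent $N(0,K)$ vectors.

### 2.1 Dimensions

All limits are taken as $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$. We fix $0<a<b$ and write $\kappa=b/a$. An *instance* is a triple $(K,C,\theta)$ with
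$$aI\preceq K\preceq bI,\qquad 0\preceq C\preceq\sqrt n\,I .$$
The bound on $C$ only ensures that the noise terms concentrate.

### 2.2 Statistics

The *profile* of an instance is $p=(s,\mu,\nu)$, where
$$\int f\,d\mu=\frac1m\operatorname{tr}f(K),\qquad \int f\,d\nu=\frac1m\operatorname{tr}\big(Cf(K)\big). \tag{2}$$
For a deterministic noise vector $e$ we use (2) with $C=ee^T$. When $A=I$, the risk formulas of [1] are functions of the profile.

More generally, a profile is any triple with $s\ge0$, $\mu$ a probability measure on $[a,b]$, and $\nu$ a finite nonnegative measure on $[a,b]$. We use weak convergence of measures. A closed set of profiles is compact if $s$ and the mass of $\nu$ are bounded on it.

Write $F_\eta(\zeta)=\int(k-\zeta)^{-1}d\eta(k)$, and attach to each profile
$$\rho(dk)=\alpha k\,\mu(dk),\qquad t=F_\rho,\qquad \Phi=s(t-t^2)+\alpha F_\nu,\qquad \bar\sigma^2=F_\nu(0).$$
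Note that $t(0)=\alpha$. For an instance, $\bar\sigma^2=\operatorname{tr}(K^{-1}C)/m$ is the noise level after the samples are decorrelated.

**Definition.** Profiles $p_0$ and $p_1$ are *equivalent* if they have the same $\mu$ and the same $\Phi$. The second condition reads
$$\alpha(F_{\nu_0}-F_{\nu_1})=(s_1-s_0)(t-t^2)\quad\text{on }\mathbb C\setminus[a,b]. \tag{3}$$

### 2.3 Estimators

The ridge estimator is $\beta_\lambda=X^T(XX^T+n\lambda I)^{-1}y$. We write $\beta_0$ for its limit as $\lambda\downarrow0$. This is the interpolator $\beta_{gls}$ if $\alpha<1$ and least squares $\beta_{ls}$ if $\alpha>1$.

The *ridge path* consists of the degrees of freedom and the optimal objective of ridge regression on $(G,y)$, for $\lambda>0$:
$$\hat\tau(\lambda)=\frac1n\operatorname{tr}S(S+\lambda)^{-1},\qquad \hat\xi(\lambda)=\min_x\Big(\|x\|^2+\frac{\|y-Gx\|^2}{n\lambda}\Big)=\frac1ny^T(S+\lambda)^{-1}y .$$

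### 2.4 Relevant literature and our contributions

Risk formulas for correlated samples were obtained in [1] and later in [4, 5]. The work closest to ours is that of Atanasov, Zavatone-Veth and Pehlevan [4]. They construct a consistent GCV when $C$ is proportional to $K$. For other $C$ they observe that training and test errors are no longer proportional, which obstructs estimators of the GCV form. That argument does not bound the error of other statistics. Luo, Li and Sur [8] give a GCV for rotationally invariant designs with independent noise.

With independent samples and known feature covariance, $s$ can be estimated consistently [9, 10], also under correlated noise [11]. Verzelen and Gassiat [12] prove that an unknown feature covariance prevents this when there are far more features than samples. Hoff [13] establishes limits on detecting row covariance in a single matrix.

We prove three results, each with matching upper and lower bounds.

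- **Classification (Theorem 1, Corollary 1).** The data determine the equivalence class of the profile and nothing more about it.
- **Exact error (Theorem 2).** We compute the minimax error in estimating $s$ and the GLS and LS risks, for all $\alpha$ and $\kappa$.
- **Sharp detection threshold (Theorem 3).** A signal can be detected when $\bar\sigma^2/s$ is below, and not when it is above,
$$v_c=v_c(\alpha,\kappa)=\frac{\big(1+(2\alpha-1)\sqrt\kappa\big)_+^2}{4\alpha(\kappa-1)}. \tag{4}$$

Several tools are borrowed. Comparing two mixtures is Le Cam's method. Our integration by parts over matrices is of the kind behind the Stein–Haff identity [14] and the loop equations of matrix models [15]. The Hilbert transform enters much as it does in nonlinear covariance shrinkage [16]. The noiseless case of Theorem 3 uses the classical normal–Wishart conjugacy [17].

## 3 Precise analysis of what the data determine

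### 3.1 Handling the profile via matrix integrals

We proceed in three steps: finding what the ridge path reveals, smoothing an equivalent pair, and trading signal for noise.

***1) What the ridge path reveals.*** For a profile $p$ and $\lambda>0$, let $\gamma>0$ solve $\lambda/\gamma+t(-\gamma)=1$. The left side decreases strictly from $\infty$ to $0$, so $\gamma$ is unique and continuous in $(p,\lambda)$. Put
$$\tau(\lambda)=t(-\gamma),\qquad \xi(\lambda)=\frac\gamma\lambda\Phi(-\gamma)=s\,\tau(\lambda)+\frac{\alpha\gamma}\lambda F_\nu(-\gamma). \tag{5}$$
Up to normalization, $\xi$ is the ridge objective of [1, Section 4.1] for $A=I$.

Let $T(p)$ list the values (5) over all rational $\lambda>0$, and let $\hat T$ be the corresponding list of $(\hat\tau,\hat\xi)$. Fix a metric, dist, for coordinatewise convergence of such lists.

**Lemma 1** (Characterization of the ridge path). *The map $T$ is continuous, and $T(p)=T(p')$ if and only if $p$ and $p'$ are equivalent. Moreover, $\operatorname{dist}(\hat T,T(p))\to0$ in probability, uniformly over instances whose profile $p$ lies in a fixed compact set. The same holds with deterministic noise.*

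*Proof.* Continuity is immediate from (5), and equivalent profiles have the same $T$. Conversely, $T(p)$ determines $\gamma=\lambda/(1-\tau)$. It therefore determines $t$ and $\Phi$ on a set of negative numbers with an accumulation point in $(-\infty,0)$. Analyticity and Stieltjes inversion then determine $\mu$ and $\Phi$.

For the convergence, we may pass to a subsequence along which the profiles converge. We use the anisotropic Marchenko–Pastur law [18]: for deterministic matrices $\Theta_n$ of bounded trace norm,
$$\operatorname{tr}\Theta_n\big[\lambda(S+\lambda)^{-1}-\gamma(K+\gamma)^{-1}\big]\to0\quad\text{in probability.} \tag{6}$$
Taking $\Theta_n=I/n$ gives $\hat\tau\to\tau$.

Suppose first that $e$ is deterministic, and expand $\hat\xi$ using $y=G\theta+e$. By (6) with $\Theta_n=ee^T/n$, the noise term tends to $\alpha\gamma F_\nu(-\gamma)/\lambda$. The law of $G$ is invariant under right rotations, so we may take $\theta$ uniform on its sphere and independent of $G$. Given $G$, the signal term has mean $s\hat\tau$, the cross term has mean zero, and both have variance $O(1/n)$. Hence $\hat\xi\to\xi$.

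For Gaussian noise and continuous $f$, the variance of $e^Tf(K)e/m$ is at most $2\|f\|_\infty^2\sqrt n\operatorname{tr}C/m^2\to0$. The profile of the realized noise thus has the same limit in probability, and we condition on $e$. ∎

***2) Smoothing an equivalent pair.*** Call two profiles $(s_i,\mu,g_i\mu)$, $i=0,1$, a *regular pair* if the following hold.

(a) The measure $\mu$ has a bounded density, and its support is an interval $[a_0,b_0]\subset(a,b)$.

(b) The functions $g_0,g_1$ are polynomials, positive on $[a_0,b_0]$, and $g_0-g_1=(s_1-s_0)h$ for a polynomial $h$.

(c) With $U'(k)=h(k)/k^2$, the function
$$\Psi(k)=U(k)+(2\alpha-1)\log k-2\alpha\int\log|k-k'|\,d\mu(k')$$
is constant on $[a_0,b_0]$ and strictly larger at all other points of some neighborhood of $[a_0,b_0]$.

Relation (3) is quadratic in $t$, so ordinary mollification destroys it. We use a smoothing that acts on Stieltjes transforms by composition.

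**Lemma 2** (Regular approximation). *Two equivalent profiles whose measures have supports in $(a,b)$ can be approximated arbitrarily well by a regular pair.*

*Proof.* Choose a nondegenerate interval $[a_0,b_0]\subset(a,b)$ containing the supports. Put $w=(b_0-a_0)/4$ and
$$J(u)=\frac{a_0+b_0}2+w(u+u^{-1}).$$
This maps the punctured unit disc onto $\mathbb C\setminus[a_0,b_0]$. Write points of $[a_0,b_0]$ as $k=J(e^{i\phi})$ with $\phi\in[0,\pi]$.

The Chebyshev polynomials $Y_j(k)=\sin(j\phi)/\sin\phi$, $j\ge1$, satisfy $|Y_j|\le j$ and are orthonormal for the semicircle law $\mathrm{sc}(dk)=\frac2\pi\sin^2\phi\,d\phi$. Their generating function gives, for every finite measure $\eta$ on $[a_0,b_0]$,
$$F_\eta(J(u))=-\frac1w\sum_{j\ge1}\hat\eta(j)u^j,\qquad \hat\eta(j)=\int Y_j\,d\eta. \tag{7}$$

For $0<r<1$, let $\eta^r$ have density $\sum_jr^j\hat\eta(j)Y_j$ with respect to $\mathrm{sc}$. Subtracting two Poisson kernels gives
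$$\sum_{j\ge1}r^jY_j(k)Y_j(k')=\frac{r(1-r^2)}{|1-re^{i(\phi-\phi')}|^2\,|1-re^{i(\phi+\phi')}|^2}>0 .$$
So the density is strictly positive whenever $\eta$ is nonnegative and nonzero. Moments converge, so $\eta^r\to\eta$ as $r\uparrow1$. By (7),
$$F_{\eta^r}(J(u))=F_\eta(J(ru)).$$
Hence $(\rho^r,\nu_0^r,\nu_1^r)$ still satisfies (3).

To restore $t(0)=\alpha$, take $u_0\in(-1,0)$ with $J(u_0)=0$, and put $\delta_r=J(u_0/r)$ for $r$ near $1$. Then $F_{\rho^r}(\delta_r)=\alpha$ and $\delta_r\to0$. Translate the three measures and the interval by $-\delta_r$, which preserves (3).

We may thus assume that $\rho=q\,\mathrm{sc}$ and $\nu_i=q_i\,\mathrm{sc}$, where $q>0$ and $q_i\ge0$ have geometrically decaying coefficients, and that $\mu=\rho/(\alpha k)$ is a probability measure. At $u=e^{i\phi}$, formula (7) gives
$$\operatorname{Im}t=-\frac{\sin\phi}w\,q(k),\qquad \operatorname{Re}t=\ell(k):=-\frac1w\sum_j\hat\rho(j)\cos j\phi .$$
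The imaginary part of (3) becomes $\alpha(q_0-q_1)=(s_1-s_0)\,q\,(1-2\ell)$. With $g_i=\alpha kq_i/q$, this says
$$\nu_i=g_i\mu,\qquad g_0-g_1=(s_1-s_0)h,\qquad h(k)=k\,(1-2\ell(k)). \tag{8}$$

Fix $\epsilon>0$. Truncate the series of $q$, and rescale it to keep $t(0)=\alpha$. The new $q,\ell,h$ are polynomials, and they converge uniformly to the old ones as the truncation level grows. Choose the level so high that $q>0$ and $(s_1-s_0)h$ changes by less than $\epsilon$. Replace $g_1$ by a polynomial within $\epsilon$ of $g_1+3\epsilon$, and redefine $g_0=g_1+(s_1-s_0)h$. Now (a) and (b) hold, and the profiles have moved arbitrarily little.

It remains to check (c). Since $t(\zeta)=\alpha+\alpha\zeta F_\mu(\zeta)$, differentiation gives
$$k\Psi'(k)=2\big(\operatorname{Re}t(k+i0)-\ell(k)\big).$$
This vanishes on $[a_0,b_0]$. Outside the interval, write $k=J(u)$ with $u\in(-1,1)$. Then
$$k\Psi'(k)=-\frac1w\sum_j\hat\rho(j)(u^j-u^{-j})=\frac{u^{-1}-u}w\,q(k).$$
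This is positive just to the right of $b_0$ and negative just to the left of $a_0$. ∎

***3) Trading signal for noise.*** We choose a prior on $K$ under which $S$ is, up to a cutoff, the posterior mean of $h(K)$. Adding signal and removing the same multiple of $h(K)$ from the noise then leaves the covariance of $y$ given $G$ essentially unchanged. The remaining change in the law of the data is $1/n$ times a second derivative in finitely many noise coefficients. Randomizing those coefficients makes it small.

**Lemma 3** (Indistinguishable mixtures). *Let $p_0,p_1$ be a regular pair with neighborhoods $\mathcal U_0,\mathcal U_1$. There are a constant $M$ and, for large $n$, priors $\Pi_0,\Pi_1$ on instances with $M^{-1}I\preceq C\preceq MI$ such that:*

- *under $\Pi_i$, the profile lies in $\mathcal U_i$ with probability tending to one;*
- *the two resulting laws of $(X,y)$ are within $M/n$ in total variation.*

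*Proof.* Assume $s_0\le s_1$. Let $I_j=[a_0-j\delta,b_0+j\delta]$. Choose $\delta>0$ so small that $I_3\subset(a,b)$, property (c) holds on $I_3$, and $g_0,g_1\ge2c_*$ on $I_3$ for some $c_*>0$.

*The prior on $K$.* Let $\pi_*$ be the law on symmetric matrices with spectrum in $I_3$ whose density is proportional to
$$(\det K)^{n/2-m-1}\exp\big(-\tfrac n2\operatorname{tr}U(K)\big).$$
Its eigenvalues have density proportional to $\prod_{i<j}|k_i-k_j|\prod_ie^{-mV_n(k_i)/2}$, where $V_n\to V=(U+(2\alpha-1)\log k)/\alpha$ uniformly on $I_3$.

By [15, Theorem 1.1], the empirical eigenvalue law converges to the equilibrium measure. This is the probability measure $\mu'$ for which $V(k)-2\int\log|k-k'|\,d\mu'(k')$ equals its minimum over $I_3$ at $\mu'$-almost every $k$. For $\mu'=\mu$ that function is $\Psi/\alpha$, so the limit is $\mu$ by (c).

Also, all eigenvalues lie in $I_1$ with probability tending to one. This is standard [15, Section 2.1], and we recall the argument because $V_n$ depends on $n$. Given $k_2,\dots,k_m$, the density of $k_1$ is proportional to $e^{-m\Psi_n/2}$, where
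$$\Psi_n(k)=V_n(k)-\frac2m\sum_{j\ge2}\log|k-k_j|.$$
Fix $\epsilon>0$, and suppose $n$ is large and the empirical law of $k_2,\dots,k_m$ is close enough to $\mu$. Truncating the logarithm from below shows that $\Psi_n\ge\Psi/\alpha-\epsilon$ on $I_3$. Moreover, the Lebesgue average of $\Psi_n$ over $[a_0,b_0]$ is at most $\Psi(a_0)/\alpha+\epsilon$. For small $\epsilon$, Jensen's inequality and (c) make the conditional probability of $k_1\notin I_1$ exponentially small. A union bound proves the claim.

Put $P=K^{-1}$. Let $f$ be a smooth function on $\mathbb R$ that vanishes on $\{1/k:k\in I_1\}$ and equals one outside $\{1/k:k\in I_2\}$. Let $\psi$ be smooth and $[0,1]$-valued, with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. The cutoff
$$\chi(P)=\psi\big(\operatorname{tr}f(P)^2\big)$$
has compact support in the positive definite cone and satisfies $\|\nabla\chi\|_F\le2\|\psi'\|_\infty\|f'\|_\infty$. It equals one with $\pi_*$-probability tending to one.

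Draw $K$ from the law proportional to $\chi\pi_*$. Its empirical spectrum still tends to $\mu$. Since $dK=(\det P)^{-m-1}dP$, all determinants cancel in the joint density of $(P,G)$. That density is $\chi W$, where
$$W=\text{const}\cdot\exp\big(-\tfrac n2\operatorname{tr}[PS+U(P^{-1})]\big). \tag{9}$$

*The path of priors.* Let $N\ge1$ bound the degrees of $g_0$ and $h$. For $u\in[s_0,s_1]$ and $\varepsilon\in\mathbb R^N$, put
$$g_{u,\varepsilon}(k)=g_0(k)-(u-s_0)h(k)+\sum_{j=1}^N\varepsilon_jk^j=:\sum_{j=0}^Nc_jk^j .$$
Independently of $K$ and of each other, draw $\theta\sim N(0,uI/n)$ and draw $\varepsilon$ from a fixed smooth density $\omega$ supported in a small ball around zero. Set $C=g_{u,\varepsilon}(K)$. Let $\Pi_i$ be this prior at $u=s_i$.

The polynomial $g_{u,0}$ is a convex combination of $g_0$ and $g_1$. If the ball is small enough, then $C\succeq c_*I$, the norm of $C$ is bounded, and the claim about the profiles holds.

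*The derivative along the path.* Let $p_{u,\varepsilon}(G,y)$ be the density of the data given $\varepsilon$. Given also $(P,G)$, the vector $y$ is $N(0,\Gamma)$ with $\Gamma=uS+C$. The Fourier transform of $p_{u,\varepsilon}$ in $y$, at a point $z$, is therefore $\int\chi WE\,dP$, where
$$E=\exp\Big(-\frac u2z^TSz-\frac12\sum_{j=0}^Nc_jx_j\Big),\qquad x_j=z^TK^jz .$$

Let $\mathrm D$ denote the derivative in $P$ in the direction $zz^T$. From $\mathrm DK=-Kzz^TK$ and $k^2U'(k)=h(k)$ we obtain
$$\mathrm DW=-\frac n2\,z^T(S-h(K))z\;W,\qquad \mathrm Dx_j=-\sum_{i=1}^jx_ix_{j+1-i}. \tag{10}$$
With $\partial_j=\partial/\partial\varepsilon_j$, we also have
$$\partial_uE=-\tfrac12z^T(S-h(K))z\;E,\qquad \partial_jE=-\tfrac12x_jE .$$
Comparing these with (10) gives
$$W\,\partial_uE=\frac1nE\,\mathrm DW,\qquad \mathrm DE=2\sum_{1\le i\le j\le N}c_j\,\partial_i\partial_{j+1-i}E .$$
Now use $\int\mathrm D(\chi WE)\,dP=0$ and invert the Fourier transform. With $\varphi_\Gamma$ the $N(0,\Gamma)$ density, the result is the exact identity
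$$\partial_up_{u,\varepsilon}=-\frac2n\sum_{1\le i\le j\le N}c_j\,\partial_i\partial_{j+1-i}\,p_{u,\varepsilon}+\frac1n\int W\operatorname{tr}\big(\nabla\chi\,\nabla_y^2\varphi_\Gamma\big)\,dP. \tag{11}$$

*The bound.* For symmetric $B$,
$$\operatorname{tr}(B\nabla_y^2\varphi_\Gamma)=\big(y^T\Gamma^{-1}B\Gamma^{-1}y-\operatorname{tr}\Gamma^{-1}B\big)\varphi_\Gamma .$$
By Cauchy–Schwarz, its $L^1$ norm is at most $\sqrt2\|\Gamma^{-1/2}B\Gamma^{-1/2}\|_F\le\sqrt2\|B\|_F/c_*$. The integral of $W$ over all $G$ and all $P\in\operatorname{supp}\chi$ is at most $1/\mathbb E_{\pi_*}\chi$, which tends to one. So the last term of (11) has $L^1$ norm $O(1/n)$, uniformly in $u$ and $\varepsilon$.

Integrate (11) against $\omega$, and move both $\varepsilon$-derivatives onto $c_j\omega$. Each $p_{u,\varepsilon}$ has mass one, so
$$\Big\|\partial_u\int p_{u,\varepsilon}\,\omega(\varepsilon)\,d\varepsilon\Big\|_{L^1}\le\frac2n\sum_{1\le i\le j\le N}\|\partial_i\partial_{j+1-i}(c_j\omega)\|_{L^1(\mathbb R^N)}+O(1/n).$$
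The sum does not depend on $n$ and is bounded in $u$. Integrating over $u\in[s_0,s_1]$ completes the proof. ∎

The three steps combine as follows.

**Theorem 1** (Characterization of distinguishable profiles).

*(i) Let $\mathcal K_0,\mathcal K_1$ be compact sets of profiles such that no member of $\mathcal K_0$ is equivalent to a member of $\mathcal K_1$. Then a test based on the ridge path separates the corresponding instances, with both error probabilities tending to zero uniformly. Deterministic noise is allowed.*

*(ii) Let $p_0,p_1$ be equivalent profiles whose measures have supports in $(a,b)$. Then the conclusion of Lemma 3 holds for all neighborhoods $\mathcal U_0\ni p_0$ and $\mathcal U_1\ni p_1$. In particular, for every test between $\mathcal U_0$ and $\mathcal U_1$, the two worst-case error probabilities sum to at least $1-o(1)$.*

*Proof.* For (i), Lemma 1 shows that $T(\mathcal K_0)$ and $T(\mathcal K_1)$ are disjoint compact sets. Choose the one closer to $\hat T$. For (ii), Lemma 2 gives a regular pair in the interiors of the two neighborhoods. Apply Lemma 3 to it. ∎

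### 3.2 Prediction risk of all three estimators

For general $A$ the risk depends on the direction of $\theta$. That dependence can be estimated, so $s$ is the only obstacle. Let
$$\tau_n=\frac1n\operatorname{tr}XX^T(XX^T+n\lambda I)^{-1},$$
with $\tau_n=\min(m,n)/n$ at $\lambda=0$.

**Lemma 4** (Reduction to signal strength). *Fix $\lambda\ge0$, with $\alpha\ne1$ if $\lambda=0$. There is a statistic $B_n$ such that, uniformly over instances with bounded $s$ and $\bar\sigma^2$,*
$$R(\beta_\lambda)=B_n+(1-2\tau_n)\,s+o_P(1). \tag{12}$$

*Proof.* Put $\Sigma=AA^T$. Then $A\beta_\lambda=Ly$ with $L=\Sigma G^T(G\Sigma G^T+n\lambda I)^{-1}$, except that $L=(G^TG)^{-1}G^T$ for LS. With $H(G)=LG$ we have $\operatorname{tr}H=n\tau_n$ and
$$R(\beta_\lambda)=\|Ly\|^2+s-2\theta^TH\theta-2\theta^TLe. \tag{13}$$
With probability tending to one, $\|G\|=O(\sqrt n)$. If $\alpha\ne1$, the $\min(m,n)$ singular values of $G$ are also bounded below by a multiple of $\sqrt n$. We work on this event, which is invariant under right rotations of $G$. On it $\|L\|=O(n^{-1/2})$, so the last term of (13) has conditional variance $O(\|C\|/n)\to0$.

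Let $O$ be uniform on $SO(n)$, and define the statistic $\bar H=\mathbb E_OH(GO)$. It is unchanged by right rotations of $G$. By the resolvent identity, $O\mapsto H(GO)$ is bounded and Lipschitz in operator norm, with constants independent of $n$. A real $1$-Lipschitz function on $SO(n)$ has variance $O(1/n)$ [19, Chapter 5]. Since $GO$ has the law of $G$,
$$\theta^TH\theta=\theta^T\bar H\theta+o_P(1),\qquad \tau_n=\tfrac1n\operatorname{tr}\bar H+o_P(1).$$

It remains to estimate $\theta^TH_\circ\theta$, where $H_\circ=\bar H-(\frac1n\operatorname{tr}\bar H)I$ is traceless. Write $\theta=\sqrt s\,\theta_1$ with $\|\theta_1\|=1$, and put $\mathbf w=G^Ty/n$. Then $\|\mathbf w\|=O_P(1)$, and Chebyshev's inequality gives
$$\theta_1^T\mathbf w=\sqrt s\,\tfrac1n\operatorname{tr}K+o_P(1),\qquad \tfrac1n\operatorname{tr}S=\tfrac1n\operatorname{tr}K+o_P(1).$$
Right rotations of $G$ that fix $\theta_1$ preserve $y$, $H_\circ$, and the law of the data. They rotate the component of $\mathbf w$ orthogonal to $\theta_1$. That component is therefore conditionally uniform on a sphere. As $H_\circ$ is bounded and traceless, it contributes $o_P(1)$ to $\mathbf w^TH_\circ\mathbf w$. Hence
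$$\mathbf w^TH_\circ\mathbf w=(\tfrac1n\operatorname{tr}S)^2\,\theta^TH_\circ\theta+o_P(1).$$
So (12) holds with $B_n=\|Ly\|^2-2\,\mathbf w^TH_\circ\mathbf w/(\frac1n\operatorname{tr}S)^2$. ∎

Estimating a ridge risk is thus the same problem as estimating $s$, with errors scaled by the observable factor $|1-2\tau_n|$. For $v>0$, let $\mathcal C(v)$ be the compact set of profiles with $s\le1$ and $\bar\sigma^2\le v$.

**Corollary 1** (Singular versus smooth spectra). *Let $p=(s,\mu,\nu)$ be a profile.*

*(i) If $t-t^2=\alpha F_\eta$ for a finite signed measure $\eta$ on $[a,b]$, the profiles equivalent to $p$ are exactly $(s+u,\mu,\nu-u\eta)$ with $u\ge-s$ and $\nu-u\eta\ge0$. If there is no such $\eta$, then $p$ is equivalent only to itself.*

*(ii) If $\mu$ has a square integrable density, then $\eta$ exists and equals $k(1-2\operatorname{Re}t(k+i0))\,\mu(dk)$.*

*(iii) If $\mu$ has a nonzero singular part, then $\eta$ does not exist. For each estimator in Lemma 4, a single statistic estimates its risk consistently along all sequences of instances with profiles in $\mathcal C(v)$ whose spectra converge to such a $\mu$.*

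*Proof.* Part (i) is (3) together with Stieltjes inversion. The other parts use standard facts about Hardy spaces [20, Chapters 3 and 11].

In (ii), $t$ belongs to $H^2$ of the upper half-plane, so $t^2\in H^1$. An $H^1$ function is the Stieltjes transform of $1/\pi$ times the imaginary part of its boundary values. Since $\operatorname{Im}t^2=2\operatorname{Re}t\operatorname{Im}t$, the formula follows.

For (iii), suppose $\eta$ exists, and map the upper half-plane conformally to the disc. Analytic functions with nonnegative imaginary part belong to $H^{1/2}$ of the disc. Hence so does $t^2=t-\alpha F_\eta$, which gives $t\in H^1$. Then $\operatorname{Im}t$ is the Poisson integral of an integrable function. This forces $\rho$, and so $\mu$, to be absolutely continuous.

Finally, let $\hat s$ be the smallest signal strength among the minimizers of $\operatorname{dist}(T(\cdot),\hat T)$ over $\mathcal C(v)$. Along any subsequence of convergent profiles, the limit is equivalent only to itself. Lemma 1 and compactness then give $\hat s-s\to0$ in probability. Substitute $\hat s$ into (12). ∎

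Independent samples fall under (iii), since $\mu$ is a point mass. In contrast, suppose $\mu$ is supported in $(a,b)$ and has a density that is Hölder continuous on $\mathbb R$. Then $\operatorname{Re}t$ is bounded. Even if the true noise is white, or correlated exactly as the samples are, the data leave a nondegenerate interval of possible values of $s$.

## 4 Worst-case correlations

### 4.1 The extremal spectrum

We next find the least amount of noise that can hide a given amount of signal.

**Lemma 5** (Extremal problem). *If $p_0,p_1$ are equivalent and $\Delta=s_1-s_0>0$, their noise levels satisfy*
$$\bar\sigma_1^2\ge v_c\,\Delta,\qquad \bar\sigma_0^2=\bar\sigma_1^2+(1-\alpha)\Delta. \tag{14}$$
*For all $0\le s_0<s_1$, some equivalent pair attains equality.*

*Proof.* Put $\eta_i=\alpha\nu_i/\Delta$ and $d=2\alpha-1$. Relation (3) becomes
$$F_{\eta_1}-F_{\eta_0}=t^2-t=\frac{(2t-1)^2-1}4. \tag{15}$$
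Evaluating at zero gives the identity in (14). The inequality is equivalent to
$$F_{\eta_1}(0)\ge\frac{(\sqrt a+d\sqrt b)_+^2}{4(b-a)}. \tag{16}$$

For $\zeta<a$ with $\zeta\ne0$, consider
$$\phi_\zeta(k)=\frac{(a-\zeta)(b-k)}{(b-a)\,k\,(k-\zeta)}=\frac{a-\zeta}{(b-a)\zeta}\Big(\frac{b-\zeta}{k-\zeta}-\frac bk\Big).$$
On $[a,b]$ we have $0\le\phi_\zeta(k)\le1/k$. By (15),
$$F_{\eta_1}(0)\ge\int\phi_\zeta\,d(\eta_1-\eta_0)=\frac{a-\zeta}{4(b-a)}\Big(1-\frac{bd^2}\zeta+\frac{b-\zeta}\zeta\,(2t(\zeta)-1)^2\Big). \tag{17}$$
There is nothing to prove if $\sqrt a+d\sqrt b\le0$. Otherwise we distinguish three cases.

- If $d<0$, take $\zeta=-d\sqrt{ab}\in(0,a)$ and drop the last term of (17), which is nonnegative. What remains is (16).
- If $d=0$, drop the same term and let $\zeta\downarrow0$.
- If $d>0$, then $t$ increases from $0$ to $\alpha>\frac12$ on $(-\infty,0]$. Choose $\zeta<0$ with $t(\zeta)=\frac12$. The last term vanishes, and Cauchy–Schwarz gives $(a+|\zeta|)(1+bd^2/|\zeta|)\ge(\sqrt a+d\sqrt b)^2$.

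For equality, first assume $\sqrt a+d\sqrt b\ge0$. Put $c=-d\sqrt{ab}\le a$ and
$$\mu(dk)=\frac{k-c}{2\pi\alpha k\sqrt{(k-a)(b-k)}}\,dk. \tag{18}$$
The Stieltjes transform of the arcsine law gives, for $\zeta<a$,
$$t(\zeta)=\frac12-\frac{c-\zeta}{2\sqrt{(a-\zeta)(b-\zeta)}}.$$
In particular $t(0)=\alpha$, so $\mu$ is a probability measure. Partial fractions give
$$t-t^2=\frac{(b-c)^2}{4(b-a)}\cdot\frac1{b-\zeta}-\frac{(a-c)^2}{4(b-a)}\cdot\frac1{a-\zeta}.$$
So (15) holds with $\eta_0$ an atom at $b$ and $\eta_1$ an atom at $a$. Then $F_{\eta_1}(0)=(a-c)^2/(4a(b-a))$, which is equality in (16).

If $\sqrt a+d\sqrt b<0$, use the same construction with $a$ replaced by $d^2b\in(a,b)$. It gives $\eta_1=0$. ∎

### 4.2 Exact error of risk estimation

For a quantity $Q$, let $\operatorname{err}(Q)$ be the infimum of all $\epsilon$ for which some statistics $\hat Q_n$ satisfy
$$\sup\mathbb P(|\hat Q_n-Q|>\epsilon)\to0 .$$
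The supremum is over all instances with profile in $\mathcal C(v)$.

**Theorem 2** (Characterization of the minimax error). *Let $v>0$ and*
$$\Delta_*=\min\Big\{1,\ \frac v{v_c+(1-\alpha)_+}\Big\}.$$
*Then $\operatorname{err}(s)=\Delta_*/2$, and*
$$\operatorname{err}\big(R(\beta_{gls})\big)=\frac{|1-2\alpha|}2\,\Delta_*\quad(\alpha<1),\qquad \operatorname{err}\big(R(\beta_{ls})\big)=\frac{\Delta_*}2\quad(\alpha>1).$$
*For any smaller $\epsilon$, every statistic misses by more than $\epsilon$ with worst-case probability at least $\frac12-o(1)$.*

*Proof.* By Lemma 4 it is enough to treat $s$.

*Upper bound.* By (14), the larger noise level in an equivalent pair is at least $(v_c+(1-\alpha)_+)\Delta$. Hence the signal strengths of equivalent profiles in $\mathcal C(v)$ differ by at most $\Delta_*$.

Fix $\epsilon>\Delta_*/2$. By compactness and Lemma 1, there is $\delta>0$ such that $\operatorname{dist}(T(p),T(p'))\le2\delta$ implies $|s-s'|\le2\epsilon$ on $\mathcal C(v)$. Let $\hat s$ be the midpoint of the range of $s$ over
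$$\{p\in\mathcal C(v):\operatorname{dist}(T(p),\hat T)\le\delta\},$$
and let $\hat s=0$ if this set is empty. The set contains the true profile with probability tending to one uniformly. On that event $|\hat s-s|\le\epsilon$.

*Lower bound.* Fix $\Delta$ with $2\epsilon<\Delta<\Delta_*$. Take the extremal pair of Lemma 5 with $s_0=0$ and $s_1=\Delta$, built on an interval $[a',b']\subset(a,b)$. Since $v_c$ is continuous in $\kappa$, both noise levels are strictly below $v$ when $[a',b']$ is close enough to $[a,b]$.

The two profiles therefore have neighborhoods inside $\mathcal C(v)$ whose signal strengths are more than $2\epsilon$ apart. An estimator with accuracy $\epsilon$ gives a test between these neighborhoods, and Theorem 1(ii) applies. ∎

### 4.3 Detecting a signal

Consider the following hypotheses, with $aI\preceq K\preceq bI$ in both.

- $\mathcal H_0$: the vector $y$ is independent of $X$ and has an arbitrary law.
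- $\mathcal H_1$: the data come from an instance with $\frac12\le s\le1$ and $\bar\sigma^2\le vs$.

**Theorem 3** (Sharp detection threshold).

*(i) If $0\le v<v_c$, some test has both worst-case error probabilities tending to zero.*

*(ii) If $v>v_c$, the two worst-case error probabilities of every test sum to at least $1-o(1)$. This remains true if $\mathcal H_0$ is restricted to Gaussian noise with $M^{-1}I\preceq C\preceq MI$, for a suitable constant $M$.*

*(iii) If $\alpha<\frac12(1-\kappa^{-1/2})$, the errors for $\mathcal H_0$ against $\mathcal H_1$ sum to at least $1-o(1)$ even at $v=0$.*

*Proof.* (i) Under $\mathcal H_1$, we have $\|y\|^2/m\le M:=b(1+v)+1$ with probability tending to one. Accept $\mathcal H_0$ if this fails. Otherwise use Theorem 1(i), with $\mathcal K_1$ the profiles allowed by $\mathcal H_1$ and
$$\mathcal K_0=\{s=0,\ \nu([a,b])\le M\}.$$
By (14), no member of $\mathcal K_0$ is equivalent to a member of $\mathcal K_1$. Under $\mathcal H_0$, condition on $y$ and treat it as deterministic noise.

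(ii) Take the extremal pair with $s_0=0$ and $s_1=\frac34$, on an interval $[a',b']\subset(a,b)$ with $v_c(\alpha,b'/a')<v$. Apply Lemmas 2 and 3. Lemma 2 does not change $s_0$, so the prior $\Pi_0$ has $\theta=0$ exactly. The prior $\Pi_1$ lies in $\mathcal H_1$ with probability tending to one.

(iii) Here we give two mixtures with exactly the same data law. Put $N=\lfloor\sqrt n\rfloor$ and $l=m+N-1$. Let $B$ have the matrix beta density proportional to
$$(\det B)^{(l-m-1)/2}\det(I-B)^{(n-l-m-1)/2},\qquad 0\prec B\prec I .$$
This is a proper law for large $n$, because $\alpha<\frac12$. Its eigenvalues are distributed as those of $(W_1+W_2)^{-1}W_1$, for independent $m\times m$ Wishart matrices with $l$ and $n-l$ degrees of freedom.

By [21, Theorem 1], the largest eigenvalue tends to $4\alpha(1-\alpha)$ in probability. That theorem assumes $m$ is even; the odd case follows because the largest root is monotone in the dimension. Hence $K=b(I-B)$ satisfies $K\preceq bI$, and its smallest eigenvalue tends to $b(1-2\alpha)^2>a$.

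Put $Q=K^{-1}-I/b$. Then $B=QK$ and $dB\propto(\det K)^{m+1}dQ$, so $Q$ has density proportional to $(\det Q)^{(l-m-1)/2}(\det K)^{n/2}$. Given $G$, its density is therefore proportional to
$$(\det Q)^{(l-m-1)/2}e^{-\operatorname{tr}(QGG^T)/2}.$$

In the null mixture, let $y\sim N(0,cQ^{-1})$ be independent of $G$ given $K$, where $c=3N/(4n)$. Integrating out $Q$ shows that the density of $y$ given $G$ is proportional to
$$\det(GG^T+yy^T/c)^{-(l+1)/2}\ \propto\ \big(1+y^T(GG^T)^{-1}y/c\big)^{-(N+m)/2}.$$
This multivariate $t$ law is also the law of $G\theta$ given $G$, when $\theta=\sqrt c\,\mathbf g/\chi_N$ with $\mathbf g\sim N(0,I_n)$ and an independent chi variable $\chi_N$. Use this $\theta$, the same law of $K$, and $C=0$ as the alternative mixture. Since $\|\theta\|^2\to\frac34$, each mixture lies in its hypothesis with probability tending to one. ∎

#### 4.3.1 Additional observations

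For $\frac12<\alpha<1$, the threshold $v_c$ tends to $(\alpha-\frac12)^2/\alpha$ as $\kappa\to\infty$. An explicit test reaches this value with no bound on $K$.

Let $N_j$ be $1-j/n$ times the squared norm of the minimum norm solution of the first $j$ equations of $Gx=y$. Write $K=\Lambda\Lambda^T$ with $\Lambda$ lower triangular, and condition on $e$. Let $Z_j$ and $e_j$ consist of the first $j$ rows of $\Lambda^{-1}G$ and $\Lambda^{-1}e$. The solution is $Z_j^+Z_j\theta+Z_j^+e_j$.

The first summand is the projection of $\theta$ onto a uniformly random $j$-dimensional subspace. The second is spherically symmetric, with squared norm distributed as $\|e_j\|^2/\chi^2_{n-j+1}$. Their inner product $\theta^TZ_j^+e_j$ is of lower order. So for $j=\lfloor n/2\rfloor$ and $j=m$,
$$N_j=(1+o_P(1))\Big[s\,\frac jn\Big(1-\frac jn\Big)+\frac{\|e_j\|^2}n\Big].$$
Under $\mathcal H_0$ this gives $N_m\ge(1-o_P(1))N_{\lfloor n/2\rfloor}$. If instead $s>0$ and $e^TK^{-1}e\le mvs$, it gives
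$$N_m\le\big(4\alpha(1-\alpha+v)+o_P(1)\big)N_{\lfloor n/2\rfloor}.$$
The constant is below one exactly when $v<(\alpha-\frac12)^2/\alpha$, so comparing the two interpolators suffices.

### 4.4 Numerical results

The table evaluates the threshold (4); no simulation is involved.

| $v_c$ | $\alpha=1/4$ | $\alpha=1/2$ | $\alpha=3/4$ | $\alpha=2$ |
|---|---|---|---|---|
| $\kappa=9/4$ | 0.050 | 0.400 | 0.817 | 3.025 |
| $\kappa=4$ | 0 | 0.167 | 0.444 | 2.042 |
| $\kappa=25$ | 0 | 0.021 | 0.170 | 1.333 |

Moderate correlations already matter. Take $\alpha=2$, $\kappa=4$ and $v=1$. With independent samples and unit noise, the LS risk is $1$. By Theorem 2, the best accuracy that any method can guarantee for the LS risk over this class is $12/49\approx0.245$.

## 5 Conclusion

We determined how far the risk formulas of [1] can be made data-driven. The ridge path carries all consistently recoverable information about the profile. What it misses is one exchange between signal and noise, described by $t-t^2$. This exchange is absent when the spectrum of the sample correlations has a singular part, and it needs the least noise at the spectrum (18). That spectrum yields the exact minimax error and the sharp detection threshold.

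The results have three limits. The upper bounds assume that $A$ is known. The general optimal procedures come from compactness, so we give no convergence rates for them. The least favorable correlation matrices have uniformly random eigenvectors, so the lower bounds do not cover classes with a known structure such as stationarity.
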